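\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Threshold at Rank $n/2$ for\\ Reconstructing Dense Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the rank of a dense hidden hypergraph can be
before additive queries stop meeting the information theoretic bound.
Let $G$ have $n$ vertices, rank at most $d$, any number of edges, and
positive integer weights at most $w\le poly(n)$. Let $N$ be the number
of possible edges. For $d\le(1/2-\eps)n$ we show that
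$$O\left(\frac{N\log (wn)}{\log N}\right)$$
non-adaptive queries determine $G$. For $d\ge n/2$ we show that even an
adaptive algorithm needs
$$\Omega\left(\frac{N\log (w+1)}{\sqrt{n\log n}}\right)$$
queries, which exceeds the information theoretic bound by a factor of
order $\sqrt{n/\log n}$. For $w=n^{\Theta(1)}$ that bound is tight if and
only if $\limsup d/n<1/2$. Tightness was known for constant rank
[N.~H.~Bshouty, H.~Mazzawi, {\em STACS}, 143--154, 2010].

For unweighted hypergraphs of rank $n^{o(1)}$ we also find the leading
constant: the non-adaptive query complexity is $(2+o(1))N/\log N$.
\end{abstract}

\section{Introduction}
A hypergraph $G$ on the vertex set $[n]$ is hidden. Its edges have size
at most $d$ and weights in $\{1,\ldots,w\}$. An additive query names a
set $S\subseteq[n]$ and receives the total weight $Q_G(S)$ of the edges
inside $S$. We study the dense problem, in which any of the
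$$N=\sum_{i=0}^d\binom ni$$
possible edges may be present. Let $q(n,d,w)$ be the least number of
queries that determine $G$ when all of them are fixed in advance. Let
$q_{ad}(n,d,w)\le q(n,d,w)$ be the corresponding number for deterministic
adaptive algorithms. A query has at most $wN+1$ possible answers, so both
numbers are at least the information theoretic bound
\begin{equation}\label{it}
\frac{N\log(w+1)}{\log(wN+1)}.
\end{equation}

The case $d=w=1$ is coin weighing. Erd\H{o}s and R\'enyi \cite{ER} proved
the non-adaptive lower bound $(2-o(1))N/\log N$, and Lindstr\"om \cite{L}
and Cantor and Mills \cite{CM} matched it. Grebinski and Kucherov
\cite{GK} attained (\ref{it}) up to a constant factor for unweighted
graphs. Choi and Kim \cite{CK} found the optimal order for graphs with a
given number $m$ of edges, and Bshouty and Mazzawi \cite{BM} did so for
every constant rank. For $m=N$ their theorems say that (\ref{it}) is
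tight when $d=O(1)$ and $w$ is $O(1)$ or $n^{\Theta(1)}$. Their proof
loses a factor of at least $d^d$, so for large $d$ it does not improve on
the trivial $N$ queries. For arbitrary rank and positive weights,
Erginbas et al.\ \cite{EKPR} give an adaptive algorithm with
$O(md\log(n/d))$ queries. In the dense problem this too exceeds $N$.

We show that the restriction to constant rank can be relaxed to any rank
up to $(1/2-\eps)n$, and no further. In this range
$$q(n,d,w)=O_\eps\left(\frac{N\log(wn)}{\log N}\right),$$
with a constant that does not depend on $d$. On the other hand, for
$d\le n/2$,
$$q_{ad}(n,d,w)\ge
\frac{(2-o(1))N\log(w+1)}{\log(w^2N/4^d)+O(\sqrt{n\log n})}.$$
The factor $4^d$ cancels $N$ as $d$ approaches $n/2$. For
$w=n^{\Theta(1)}$ these two bounds locate the threshold exactly. For
$w=1$ they give $O(N\log n/n)$ queries at rank $0.49n$ and
$\Omega(N/\sqrt{n\log n})$ queries at rank $n/2$.

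\begin{figure}[ht]\begin{center}
\begin{tabular}{l|l|l|l}
Rank & Weights & $q(n,d,w)$ & Reference\\ \hline
$1$ & $w=1$ & $(2+o(1))N/\log N$ & \cite{ER,L,CM}\\
$2$ & $w=1$ & $\Theta(N/\log N)$ & \cite{GK}\\
$O(1)$ & $w=1$ & $\Theta(N/\log N)$ & \cite{BM}\\ \hline
$n^{o(1)}$ & $w=1$ & $(2+o(1))N/\log N$ & Theorem \ref{sharp}\\
$\le(1/2-\eps)n$ & $w=n^{\Theta(1)}$ & $\Theta(N\log n/\log N)$ & Theorem \ref{upper}\\
$\le(1/2-\eps)n$ & $w=1$ & $O(N\log n/\log N)$ & Theorem \ref{upper}\\
$\ge n/2$ & $w\le n^{O(1)}$ & $\Omega(N\log(w+1)/\sqrt{n\log n})$ & Theorem \ref{lower}
\end{tabular}
\caption{The non-adaptive query complexity of dense hypergraphs.}
\end{center}\end{figure}

The upper bound rests on a counting lemma: few polynomials of degree at
most $(1/2-\eps)n$ can take their values in a short list at every point
of the Boolean cube. This is false over $\FF_2$. We prove it over $\Q$
using the polynomial Freiman--Ruzsa theorem \cite{GGMT,GMT}. That theorem
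was applied to binary Reed--Muller codes, for a different purpose, in
\cite{ASSV}, and entropy inequalities were used for list recovery of
other codes in \cite{BCDZ}.

We also extend the theorem of Lindstr\"om and Cantor--Mills, with its
constant $2$, to every rank $n^{o(1)}$. To our knowledge this is new even
for graphs. That construction is explicit, while the general upper bound,
like the one in \cite{BM}, is an existence result. For unweighted
hypergraphs of larger rank our upper bound is a factor $O(\log n)$ from
(\ref{it}), and for $d\ge n/2$ we prove only a lower bound.

Section~2 fixes notation and develops the tools. Section~3 states and
proves the theorems.

\section{Preliminaries}
We write $\log$ for the binary logarithm. For a nonempty finite set $S$
in a vector space over $\Q$, $\dim S$ is the dimension of its affine hull.

\subsection{Algebraic View of the Model}
For $T\subseteq[n]$ let $x^T=\prod_{i\in T}x_i$, and let $1_T$ be the
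indicator vector of $T$. A hypergraph $G$ is a multilinear polynomial
$f=\sum_{|T|\le d}f_Tx^T$ with $f_T\in\{0,\ldots,w\}$, and
$Q_G(S)=f(1_S)$. We allow the empty edge, which changes the complexities
by at most one query. We identify $f$ with its coefficient vector in
$\R^N$, and $\|f\|$ is the Euclidean norm of this vector.

A set $X\subseteq\{0,1\}^n$ is a {\it zero test set} for a family $\cD$
if no nonzero member of $\cD$ vanishes on all of $X$. Taking differences
shows that $X$ determines the hypergraph if and only if it is a zero test
set for the polynomials of degree at most $d$ with integer coefficients
in $[-w,w]$.

If $f(1_T)=0$ for all $T$ in a family closed under taking subsets, then
$f_T=0$ for all these $T$. In particular $q(n,d,w)\le N$. We will use
$(n/d)^d\le N\le2^n$, and $N\ge4^d/2$ for $d\le n/2$.

\subsection{Distributions}
Random variables whose entropy we take have finite support. Entropy $H$
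and mutual information $I$ use natural logarithms. For $X,Y$ with values
in an abelian group, the {\it Ruzsa distance} is
$$\Delta(X,Y)=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$
where $X',Y'$ are independent copies of $X,Y$. We use three known facts.
\begin{itemize}
\item[(E1)] \cite[Proposition 1.4]{GMT} For every homomorphism $\psi$,
$$\Delta(X,Y)\ge\Delta(\psi X,\psi Y)+
\E_{u,v}\,\Delta\big((X|\psi X=u),(Y|\psi Y=v)\big),$$
where $u,v$ are independent and distributed as $\psi X,\psi Y$.
\item[(E2)] \cite{GMT} For $X,Y$ in $\Z^t$ we have
$H(X\bmod2)\le10\Delta(X,Y)$.
\item[(E3)] \cite[Theorem 1.8]{GGMT} For $X,Y$ in $\FF_2^t$ there is a
subgroup $U$ whose uniform distribution satisfies
$\Delta(X,U)+\Delta(Y,U)\le11\Delta(X,Y)$.
\end{itemize}
We have $\Delta(X,U)=H(X\bmod U)+\frac12(\ln|U|-H(X))$ and
$H(X)\le H(X\bmod U)+\ln|U|$. So the subgroup in (E3) satisfies
\begin{equation}\label{pfr}
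\begin{gathered}
H(X\bmod U)+H(Y\bmod U)\le22\Delta(X,Y),\\
\ln|U|\le H(X)+22\Delta(X,Y).
\end{gathered}
\end{equation}

Let $\dim(X|Z)$ be the average, over the values $z$ of $Z$, of the
dimension of the support of $(X|Z=z)$. Define the {\it soft dimension}
$$\sd(X)=\min_Z\big(H(Z)+\dim(X|Z)\big),$$
where $Z$ ranges over the functions of $X$. For any such $Z$ we have
$\sd(X)\le H(Z)+\E_z\,\sd(X|Z=z)$. The next lemma is the weak polynomial
Freiman--Ruzsa theorem over $\Z$, stated for random variables instead of
sets. The proof follows Green, Manners and Tao \cite{GMT}.

\begin{lemma}\label{weak}
For $X,Y$ in $\Z^t$ we have $\sd(X)+\sd(Y)\le200\Delta(X,Y)$.
\end{lemma}
\begin{proof}
We use induction on the total size of the two supports. After translating
and passing to a subgroup, we may assume that both supports contain $0$
and that together they generate $\Z^t$. Write $\Delta=\Delta(X,Y)$. For a
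subgroup $U\le\FF_2^t$ let $\psi_U:\Z^t\to\FF_2^t/U$ be the natural map,
and put
$$a_U=H(\psi_UX)+H(\psi_UY),\qquad \Delta_U=\Delta(\psi_UX,\psi_UY).$$
Start with $U=0$, where $a_U\le20\Delta$ by (E2). While $a_U>44\Delta_U$,
apply (\ref{pfr}) in $\FF_2^t/U$. This gives $U'\supsetneq U$ with
$a_{U'}<a_U/2$ and $\ln|U'/U|\le3a_U/2$, and we replace $U$ by $U'$. The
process ends with $a_U\le44\Delta_U$ and $\ln|U|\le60\Delta$.

If $U=\FF_2^t$, then $\sd(X)+\sd(Y)\le2t\le120\Delta/\ln2\le200\Delta$.
Otherwise $\psi_U$ is not constant on one of the supports, so the
induction hypothesis applies to every pair of fibers. By (E1),
$$\sd(X)+\sd(Y)\le a_U+200(\Delta-\Delta_U)\le200\Delta.\qedhere$$
\end{proof}

We combine this with an entropic Balog--Szemer\'edi--Gowers argument, as
in \cite[Lemma A.2]{GGMT}.

\begin{lemma}\label{triple}
Let $T_1,T_2,T_3$ be random vectors in $\Z^t$ with $T_1+T_2+T_3=0$, and
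let $\delta=\sum_{i<j}I(T_i;T_j)$. Then $\E_z\,\sd(T_1|T_2=z)\le100\delta$.
\end{lemma}
\begin{proof}
Any two of the vectors have the same joint entropy $h$, so
$\delta=2\sum_iH(T_i)-3h$. Let $(T_1',T_3')$ be a conditionally
independent copy of $(T_1,T_3)$ given $T_2$. The vector
$T_1-T_1'=T_3'-T_3$ is a function of $(T_1,T_1')$ and also of
$(T_3,T_3')$. These two pairs have joint entropy $2h-H(T_2)$. By
submodularity,
$$H(T_1-T_1')\le2H(T_1)+2H(T_3)-2h+H(T_2).$$
Hence $H(T_1-T_1'|T_2)-H(T_1|T_2)\le\delta$. The left side is the average
Ruzsa distance of $(T_1|T_2=z)$ from itself. Apply Lemma~\ref{weak}.
\end{proof}

We also need Gaussian weights. For a countable set $A\subset\R^N$ let
$\rho_s(A)=\sum_{f\in A}e^{-\|f\|^2/s^2}$. Regev and Stephens-Davidowitz
\cite{RS} proved that for every lattice $\Lambda$ and all vectors $u,v$,
\begin{equation}\label{rs}
\rho_s(\Lambda+u)^2\rho_s(\Lambda+v)^2\le
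\rho_s(\Lambda)^2\rho_s(\Lambda+u+v)\rho_s(\Lambda+u-v).
\end{equation}
The lattice need not have full rank, since components orthogonal to it
contribute equally to both sides. The rotation identity behind their
proof also gives the following.

\begin{lemma}\label{gauss}
Let $M$ be a power of two and $t=s/\sqrt M$. Then
$$\frac{\rho_t(\Lambda+u)}{\rho_t(\Lambda)}\le
\left(\frac{\rho_s(\Lambda+u)}{\rho_s(\Lambda)}\right)^M.$$
\end{lemma}
\begin{proof}
It is enough to treat $M=2$. As $(a,b)$ ranges over $\Lambda^2$, the pair
$(\frac{a+b}2,\frac{a-b}2)$ ranges over the union of the sets
$(\Lambda+v)^2$ with $v\in\frac12\Lambda/\Lambda$. By the parallelogram law,
$$\rho_s(\Lambda+u)^2=\sum_v\rho_t(\Lambda+v+u)\rho_t(\Lambda+v).$$
Since $\Lambda+u+v=\Lambda+u-v$, inequality (\ref{rs}) gives
$$\rho_t(\Lambda+v+u)\ge\rho_t(\Lambda+v)\rho_t(\Lambda+u)/\rho_t(\Lambda).$$
Substitute this, and use $\sum_v\rho_t(\Lambda+v)^2=\rho_s(\Lambda)^2$,
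which is the case $u=0$ of the identity.
\end{proof}

\subsection{Size and Dimension}
Let $\varphi(\mu)=1/(e^\mu-1)$. For a nonempty finite set $S$ in a vector
space over $\Q$, let $\kappa(S)$ be the least $K\ge0$ such that
$$\ln|S'|\le\mu\dim S'+K\varphi(\mu)\qquad
\mbox{for all nonempty $S'\subseteq S$ and all $\mu>0$.}$$
The value of $\kappa$ does not increase when we pass to a subset. It is
preserved by affine maps that are injective on the affine hull of $S$.

\begin{lemma}\label{chain}
We have $\kappa(S)\le|S|$. If $\pi$ is linear and every fiber of $\pi$ in
$S$ has $\kappa\le K$, then $\kappa(S)\le\kappa(\pi S)+K$.
\end{lemma}
\begin{proof}
If $|S'|\ge2$ then $\dim S'\ge1$, and
$\ln|S'|-\mu\le|S'|e^{-\mu}\le|S|\varphi(\mu)$. For the second claim let
$S''$ be a largest fiber of $\pi$ in $S'$. Then $|S'|\le|\pi S'||S''|$ and
$\dim\pi S'+\dim S''\le\dim S'$.
\end{proof}

In the setting of the next lemma, two applications of Lemma~\ref{chain}
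give the bound $(2+\tau)K$. We need a strict improvement.

\begin{lemma}\label{gain}
There is an absolute constant $0<c_0\le1/16$ with the following property.
Let $K>0$ and $0\le\tau<1$, and let $\pi=(\pi_1,\pi_2,\pi_3)$ be linear.
Suppose that whenever $\{i,j,k\}=\{1,2,3\}$ we have $\kappa(\pi_iS)\le K$,
and $\kappa(\pi_kS')\le\tau K$ for every fiber $S'$ of $(\pi_i,\pi_j)$ in
$S$. Then
$$\kappa(\pi S)\le\big(2+\tau-c_0(1-\tau)^2\big)K.$$
\end{lemma}
\begin{proof}
Put $\xi=c_0(1-\tau)^2$. All implied constants in this proof are absolute
and independent of $c_0$. Replace $S$ by $\pi S$ and suppose that the
claim fails. The hypotheses pass to subsets and translates, so we may
assume that $0\in S$ and that for some $\mu>0$,
\begin{equation}\label{fail}
\ln|S|-\mu\dim S>(2+\tau-\xi)\Gamma,\qquad\mbox{where }\Gamma=K\varphi(\mu).
\end{equation}

Let $F$ be uniform in $S$. In the dual of the span of $S$, let $A_i$ be
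the subspace of functionals that factor through $\pi_i$. Then
$A_1+A_2+A_3$ is the whole dual space. We identify a subspace $A$ with
the random variable $(a(F))_{a\in A}$ and define
$$r(A|B)=\dim(A+B)-\dim B,\qquad\gamma(A|B)=H(A|B)-\mu\,r(A|B).$$
We omit $B$ when it is zero. Thus $\gamma(A|B)=\gamma(A+B)-\gamma(B)$.
Entropy is submodular and dimension is modular, so
\begin{equation}\label{sub}
\gamma(A|B)\le\gamma(A)-\gamma(A\cap B).
\end{equation}
Apply the hypotheses to the supports of conditional distributions. For
every $\nu>0$, every function $Z$ of $F$ and every subspace $B$, we get
\begin{align}
H(A_i|Z)&\le\nu\dim(\pi_iF|Z)+K\varphi(\nu),\label{h1}\\
H(A_i|B)&\le\nu\,r(A_i|B)+K\varphi(\nu),\label{h2}\\
H(A_k|A_i+A_j)&\le\nu\,r(A_k|A_i+A_j)+\tau K\varphi(\nu).\label{h3}
\end{align}

\noindent\textbf{Step 1: Dimensions.}
The left side of (\ref{fail}) is the sum of $\gamma(A_i)$,
$\gamma(A_j|A_i)$ and $\gamma(A_k|A_i+A_j)$. These terms are at most
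$\Gamma$, $\Gamma$ and $\tau\Gamma$, so each is within $\xi\Gamma$ of its
upper bound.

Put $\sigma=1-e^{-\mu}$ and $R=\Gamma/\sigma$. Since
$\sigma\le\min(1,\mu)$, we have $\Gamma\le R$ and $\Gamma\le\mu R$. For
$|u|\le1/4$,
$$\frac{\varphi(\mu)}{\varphi(\mu+\sigma u)}
=1+\frac{e^{\sigma u}-1}{\sigma}=1+u+O(u^2).$$
Consider one of the three terms, with dimension $r$ and upper bound
$\theta\Gamma$, where $\theta\in\{1,\tau\}$. Taking $\nu=\mu+\sigma u$ in
(\ref{h2}) or (\ref{h3}) gives
$$(\theta-\xi)\Gamma\le\sigma ur+\theta\Gamma(1-u+O(u^2)).$$
With $u=\pm\sqrt\xi$ we obtain $r=(\theta+O(\sqrt\xi))R$. That is,
\begin{equation}\label{ranks}
\begin{gathered}
r(A_i)=(1+O(\sqrt\xi))R,\qquad r(A_j|A_i)=(1+O(\sqrt\xi))R,\\
r(A_k|A_i+A_j)=(\tau+O(\sqrt\xi))R.
\end{gathered}
\end{equation}

\noindent\textbf{Step 2: Intersections.}
Let $C_{ij}=A_i\cap A_j$ and $C=C_{12}+C_{13}+C_{23}$. By (\ref{ranks}),
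$\dim C_{ij}=O(\sqrt\xi)R$. Since $r(A_j|C_{ij})=r(A_j|A_i)$, inequality
(\ref{h2}) and Step~1 give
$$I(A_i;A_j|C_{ij})=\gamma(A_j|C_{ij})-\gamma(A_j|A_i)\le\xi\Gamma.$$
Conditioning further on a function of $A_i$, or on a function of $A_j$,
cannot increase this mutual information. Therefore
\begin{equation}\label{mi}
I(A_i;A_j|C)\le\xi\Gamma.
\end{equation}

Let $B=A_2+C=A_2+C_{13}$. By (\ref{sub}),
$\gamma(C_{13})\le\gamma(A_3)-\gamma(A_3|A_1)\le\xi\Gamma$. Every subspace
$A'\subseteq A_2$ has
$\gamma(A')=\gamma(A_2)-\gamma(A_2|A')\ge-\xi\Gamma$. Using (\ref{sub})
again, $\gamma(C_{13}|A_2)\le2\xi\Gamma$, and so
$$\gamma(A_1|B)=\gamma(A_1|A_2)-\gamma(C_{13}|A_2)\ge(1-3\xi)\Gamma.$$
Also $r(A_1|B)\ge r(A_1|A_2)-\dim C_{13}$. Hence
\begin{equation}\label{big}
H(A_1|B)\ge(1-O(\sqrt\xi))\mu R+(1-3\xi)\Gamma.
\end{equation}

\noindent\textbf{Step 3: Relations.}
Choose a basis of the space of triples
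$(a_1,a_2,a_3)\in A_1\times A_2\times A_3$ with $a_1+a_2+a_3=0$. Scale it
so that all its functionals take integer values on $S$. Evaluating at $F$
gives integer vectors $T_1,T_2,T_3$ with sum zero, where $T_i$ is a
function of $A_i$. Apply Lemma~\ref{triple} conditionally on each value
of $C$. By (\ref{mi}), there is a function $Z$ of $F$ with
$$H(Z|C,T_2)+\dim(T_1|C,T_2,Z)\le300\xi\Gamma.$$
As $B$ determines $C$ and $T_2$, both $H(Z|B)$ and $\dim(T_1|B,Z)$ are at
most $300\xi\Gamma$.

The functionals that make up $T_1$ span $A_1\cap(A_2+A_3)$, which has
codimension $r(A_1|A_2+A_3)$ in $A_1$. Thus
$$\dim(\pi_1F|B,Z)\le r(A_1|A_2+A_3)+\dim(T_1|B,Z)\le(\tau+O(\sqrt\xi))R.$$
Now (\ref{h1}) gives
$$H(A_1|B)\le H(Z|B)+H(A_1|B,Z)\le(\tau+O(\sqrt\xi))\mu R+(1+300\xi)\Gamma.$$
Compare this with (\ref{big}) and use $\Gamma\le\mu R$. We get
$1-\tau=O(\sqrt\xi)=O(\sqrt{c_0})(1-\tau)$, which is false when $c_0$ is
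small enough.
\end{proof}

\subsection{Zero Test Sets for Small Families}
The counting argument in the next proof is due to Kaufman, Lovett and
Porat \cite{KLP}, with a refinement of Abbe, Shpilka and Wigderson
\cite{ASW}.

\begin{lemma}\label{clean}
Let $1\le d\le(1/2-\eps)n$. Every nonempty finite family $\cD$ of integer
multilinear polynomials of degree at most $d$ has a zero test set of size
$$O\left(n^{1/\eps}\ln(2|\cD|)+n^32^d+N/n\right).$$
\end{lemma}
\begin{proof}
Divide each nonzero member by the greatest common divisor of its
coefficients and reduce it modulo $2$. It is enough to test the resulting
nonzero polynomials over $\FF_2$. The {\it density} of such a polynomial,
the fraction of points at which it equals $1$, is at least $2^{-d}$.

Let $f$ have density at most $2^{-\ell-2}$. For uniform
$y_1,\ldots,y_\ell\in\FF_2^n$ and fixed $x$, the derivative
$$\sum_{J\subseteq[\ell]}f\Big(x+\sum_{j\in J}y_j\Big)$$
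equals $f(x)$ with probability at least $3/4$. By the Chernoff bound, $f$
is the pointwise majority of $O(n)$ such derivatives. A derivative is
zero if the $y_j$ are linearly dependent. Otherwise it is a polynomial of
degree at most $d-\ell$ on $\FF_2^n/\langle y_1,\ldots,y_\ell\rangle$, and
so has
$$\sum_{i\le d-\ell}\binom{n-\ell}{i}\le(d/n)^\ell N$$
coefficients. Hence there are at most $\exp(O(n^3+n(d/n)^\ell N))$ such $f$.

Put $\ell_0=\lceil\eps^{-1}\ln n\rceil$, so that
$(2d/n)^{\ell_0}\le n^{-2}$, and choose $k$ uniform points. For
$\ell_0\le\ell\le d-2$, a polynomial with density in
$(2^{-\ell-3},2^{-\ell-2}]$ vanishes on all of them with probability at
most $\exp(-k2^{-\ell-3})$. The union bound over all these polynomials is
below $1/4$ once $k$ is a large enough multiple of $n^32^d+N/n$. The other
members have density above $2^{-\ell_0-2}\ge n^{-1/\eps}/8$. Their union
bound is at most $1/2$ once $k\ge8n^{1/\eps}\ln(2|\cD|)$.
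\end{proof}

\section{Reconstructing Dense Hypergraphs}
We now prove the following results.

\begin{theorem}\label{lower}
There is an absolute constant $C$ such that for all $1\le d\le n$ and
$w\ge1$, with $d_0=\min(d,\lfloor n/2\rfloor)$,
$$q_{ad}(n,d,w)\ge
\frac{(2-o(1))N\log(w+1)}{\log(w^2N/4^{d_0})+C\sqrt{n\log n}}.$$
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $d$ and $w$.
\end{theorem}

\begin{theorem}\label{upper}
For every $\eps>0$ there is $C_\eps$ such that for all
$1\le d\le(1/2-\eps)n$ and $w\ge1$,
$$q(n,d,w)\le C_\eps\frac{N\log(wn)}{\log N}.$$
\end{theorem}

\begin{theorem}\label{sharp}
If $1\le d\le n^{o(1)}$, then $q(n,d,1)=(2+o(1))N/\log N$.
\end{theorem}

\begin{corollary}
Fix $a>0$, and let $w=\lceil n^a\rceil$ and $1\le d=d(n)\le n$. Then
$q(n,d,w)$ is within a constant factor of (\ref{it}) if and only if
$\limsup d/n<1/2$. The same holds for $q_{ad}(n,d,w)$.
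\end{corollary}
\begin{proof}
Here (\ref{it}) is $\Theta(N\log n/\log N)$, so Theorem~\ref{upper} gives
one direction. If $\limsup d/n\ge1/2$, then along a subsequence
$\log N=(1-o(1))n$, while the denominator in Theorem~\ref{lower} is $o(n)$.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem \ref{lower}]
We find a subspace of almost full dimension on which every query has
small norm.

Let $\partial=\sum_i\partial/\partial x_i$. We use the standard
decomposition of the Boolean lattice (see \cite{S}). The space of
multilinear polynomials has an orthonormal basis that splits into chains
$e_i,e_{i+1},\ldots,e_{n-i}$ with $i\le n/2$. Here $e_k$ is homogeneous of
degree $k$, and
$$\partial e_k=\sqrt{(k-i)(n-i-k+1)}\;e_{k-1}.$$
Exactly $\binom ni$ chains start at degree at most $i$. For fixed $i$ and
$k$, the span of the vectors $e_k$ from the chains that start at $i$ is
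invariant under permutations of the variables.

Put $u=n-2d_0$, and let $r$ be the least positive integer with
$r(u+r-1)\ge4n\ln n$. Then $r(u+2r)=O(n\log n)$. Let $W\subseteq\R^N$ be
spanned by the vectors $e_k$ with $k\le d$ from the chains with
$i>d_0-r$. For $k\le n/2$ we have
$\binom n{k-1}/\binom nk\le e^{-(n-2k)/n}$. So the codimension $D$ of $W$
satisfies
$$D\le(n+1)\binom n{d_0-r}\le(n+1)Ne^{-r(u+r-1)/n}\le(n+1)N/n^4,$$
where $D=0$ if $r>d_0$. The space $W$ is invariant under $\partial$. Its
basis vectors have $k-i\le2r$ and $n-i-k+1\le u+2r$. Hence the operator
norm $\beta$ of $\partial$ on $W$ is $O(\sqrt{n\log n})$.

Let $x$ have independent Boolean coordinates with mean $p$, and let
$f\in W$. By Taylor's formula $f(x)=g(x_1-p,\ldots,x_n-p)$, where
$g=e^{p\partial}f\in W$. Every monomial of $g$ has degree above $d_0-r$, so
$$\E f(x)^2=\sum_Tg_T^2\,(p(1-p))^{|T|}\le4^{r-d_0}e^{2\beta}\|f\|^2.$$
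Let $v_x=(x^T)_{|T|\le d}$, so that $f(x)=\langle f,v_x\rangle$, and let
$P$ be the orthogonal projection onto $W$. Summing over an orthonormal
basis of $W$ gives $\E\|Pv_x\|^2\le N4^{r-d_0}e^{2\beta}$. By symmetry,
$\|Pv_x\|$ depends only on the number of ones in $x$. For $p=j/n$ this
number equals $j$ with probability at least $1/(n+1)$. Therefore, for
{\it every} $x\in\{0,1\}^n$,
$$\|Pv_x\|^2\le B^2:=(n+1)N4^{r-d_0}e^{2\beta}
=\frac N{4^{d_0}}\,2^{O(\sqrt{n\log n})}.$$

Now let $f$ be uniform in $\{0,\ldots,w\}^N$. By Hoeffding's inequality
and a union bound over the $2^n$ queries, at least half of these $f$
satisfy
$$|\langle f-\E f,Pv_x\rangle|\le wB\sqrt{n+1}\qquad\mbox{for all }x.$$
Classify them by their $D$ coordinates in an orthonormal basis of
$W^\perp$, rounded down to multiples of $1/N$. There are at most
$(4wN^2)^D$ classes, so one class has $(w+1)^{(1-o(1))N}$ members. Inside
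this class $\langle f,v_x-Pv_x\rangle$ varies by at most
$(\sqrt D/N)\sqrt N\le1$. So every query has at most $2wB\sqrt{n+1}+2$
possible answers on the class. A decision tree that distinguishes its
members has depth at least
$$\frac{(1-o(1))N\log(w+1)}{\log(2wB\sqrt{n+1}+2)},$$
which gives the theorem.
\end{proof}

\subsection{The Upper Bound}
We will choose queries greedily. When no query makes enough progress,
most of the remaining polynomials take few values at every point. The
following lemma bounds their number.

\begin{lemma}\label{list}
For every $\eps>0$ there are $C$ and $0<c\le1$ with the following
property. Let $1\le d\le(1/2-\eps)n$ and $L\ge1$. Let $\cF$ be a nonempty
set of rational multilinear polynomials of degree at most $d$ with
$|\{f(x):f\in\cF\}|\le L$ for every $x\in\{0,1\}^n$. Then
$$\ln|\cF|\le C\sqrt L\,N^{1-c}.$$
\end{lemma}
\begin{proof}
Fix $L$. An {\it $(n,d)$-family} is a nonempty set of functions
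$\{0,1\}^n\to\Q$ that take at most $L$ values at each point, and whose
pairwise differences have degree at most $d$. Let $K(n,d)$ be the
supremum of $\kappa$ over these families. It is nondecreasing in $n$, it
is zero for $d<0$, and $K(0,d)\le L$. Since $\varphi(\mu)\le1/\mu$,
$$\ln|\cF|\le\inf_{\mu>0}\big(\mu N+K(n,d)/\mu\big)=2\sqrt{NK(n,d)}.$$
So it suffices to prove that $K(n,d)=O_\eps(LN^{1-2c})$ for some $c>0$.

We begin with a simple bound. Consider a family of functions $f(y,z)$,
where $y\in\{0,1\}^m$ and $z\in\{0,1\}^{n'}$, with at most $L$ values at
each point. Suppose that in every difference of two members the
coefficient of $y^T$ has degree at most $d_T$ in $z$. Fix the
restrictions $f(1_T,\cdot)$ one at a time, in order of increasing $|T|$.
Once the earlier ones are fixed, a difference restricted to $y=1_T$
equals its coefficient of $y^T$. By Lemma~\ref{chain}, the family has
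\begin{equation}\label{block}
\kappa\le\sum_{T\subseteq[m]}K(n',d_T).
\end{equation}
We split into two cases, using an absolute constant $\delta>0$ that is
chosen in the first.

\medskip
\noindent\textbf{Case 1}: $d\le\delta n$.
Put $c_1=c_0/32$, and define $0<a<1$ by $2^{1-a}=2-c_0/8$. Let $b$ be a
power of two and let $\tau=c_1/b^2$. We claim that for all integers
$k\ge0$ and $d$,
\begin{equation}\label{small}
K(kb,d)\le L\tau^{-d}(1+b^{1-a}\tau)^k.
\end{equation}
This is clear for $k=0$. Assume it for $k$, put $n'=kb$, and let $K_0$ be
its right side. Thus $K(n',d-i)\le\tau^iK_0$ for all $i\ge0$.

For a power of two $m\le b$, let $J(m)$ be the supremum of $\kappa$ over
the $(m+n',d)$-families of functions $f(y,z)$ whose members all agree at
$y=0$. Call such a family {\it thin} if, in every difference of two
members, the coefficient of each monomial $y_i$ has degree at most $d-2$
in $z$. By (\ref{block}), a thin family has
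\begin{equation}\label{thin}
\kappa\le\Big(m\tau^2+\sum_{i\ge2}\binom mi\tau^i\Big)K_0
\le2b^2\tau^2K_0=2c_1\tau K_0.
\end{equation}

We show by induction that $J(m)\le m^{1-a}\tau K_0$. For $m=1$ this
follows from (\ref{block}). Suppose it holds for $m\le b/2$, and put
$K=m^{1-a}\tau K_0$. Take a family of functions $f(y,y',z)$ as in the
definition of $J(2m)$, and define
$$\pi_1f=f(y,0,z),\qquad\pi_2f=f(0,y,z),\qquad\pi_3f=f(y,y,z).$$
Each of the three images has $\kappa\le J(m)\le K$. In a difference of two
members, let $g_i,g_i',g_i''$ be the coefficients of $y_i,y_i',y_iy_i'$.
Then $\deg g_i''\le d-2$, and the coefficients of $y_i$ in the three
images of this difference are
$$g_i,\qquad g_i',\qquad g_i+g_i'+g_i''.$$
If two of them vanish, the third is $\pm g_i''$. So each map sends every
fiber of the other two to a thin family. The fibers of
$(\pi_1,\pi_2,\pi_3)$ are thin as well, since there $g_i=g_i'=0$. By
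(\ref{thin}), all these thin families have $\kappa\le2c_1K$.
Lemma~\ref{gain} with parameter $2c_1\le1/2$, followed by
Lemma~\ref{chain}, gives
$$J(2m)\le(2+2c_1-c_0/4)K+2c_1K=2^{1-a}K.$$
This completes the inner induction. Fixing the restriction to $y=0$ first,
we get $K(n'+b,d)\le K_0+J(b)$. This proves (\ref{small}).

Now choose $b$ with $b^{2+a}\le n/d<(2b)^{2+a}$, and let
$k=\lceil n/b\rceil\le2n/b$. Then
$kb^{1-a}\tau\le2c_1n/b^{2+a}\le d$ and $b^2\le(n/d)^{1-a/3}$. Hence
$$K(n,d)\le L\left(\frac e{c_1}\Big(\frac nd\Big)^{1-a/3}\right)^d
\le L\Big(\frac nd\Big)^{(1-a/4)d}\le LN^{1-a/4},$$
provided $d/n\le\delta:=(c_1/e)^{12/a}$.

\medskip
\noindent\textbf{Case 2}: $\delta n<d\le(1/2-\eps)n$.
For $0<\tau<1$ put $\eta=(1+\tau)^2-c_0\tau(1-\tau)^2\ge1$. We claim that
for all integers $n\ge0$ and $d$,
\begin{equation}\label{large}
K(n,d)\le2L\tau^{-d}\eta^{n/2}.
\end{equation}
For $n\le1$ this follows from (\ref{block}). For $n\ge2$, let $K_0$ be the
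right side for $(n-2,d)$, and take an $(n,d)$-family. Its restriction to
$(x_1,x_2)=(0,0)$ has $\kappa\le K_0$. Inside a fiber of this restriction,
every difference has the form
$$x_1g_1+x_2g_2+x_1x_2g_{12},\qquad
\deg g_1,\deg g_2\le d-1,\quad\deg g_{12}\le d-2.$$
Its restrictions to $(1,0),(0,1),(1,1)$ are $g_1$, $g_2$ and
$g_1+g_2+g_{12}$. Each has degree at most $d-1$, and if two vanish then
the third has degree at most $d-2$. Together these restrictions are
injective on the affine hull of the fiber. By Lemma~\ref{gain} with
$K=\tau K_0$, the fiber has
$$\kappa\le\big(2+\tau-c_0(1-\tau)^2\big)\tau K_0.$$
Adding $K_0$ gives $\eta K_0$, which proves (\ref{large}).

Take $\tau=d/(n-d)$. Then $\tau\ge\delta$, $1-\tau\ge2\eps$, and
$$\tau^{-d}(1+\tau)^n=\frac{n^n}{d^d(n-d)^{n-d}}\le(n+1)\binom nd.$$
Since $\eta\le(1+\tau)^2(1-c_0\delta\eps^2)$, we obtain
$K(n,d)\le2(n+1)LNe^{-c_0\delta\eps^2n/2}$. As $N\le2^n$, this has the
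required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Implied constants may depend on $\eps$. Take $c$ from Lemma~\ref{list} and
put $A=1/\eps\ge2$. If $d$ is bounded in terms of $\eps$, then
$\log N=O(\log n)$ and $N$ queries suffice. We may therefore assume that
$d$ is so large that
\begin{equation}\label{bigN}
n^{A+4}=O(N^{c/2}).
\end{equation}
Let $M$ be the least power of two with $M\ge2n+2$, and put
$$L=N^c,\qquad t=wn^A,\qquad s=t\sqrt M.$$

Let $\Lambda\subseteq\Z^N$ be the lattice of polynomials that vanish on
the queries chosen so far, and let $\Lambda_x=\{f\in\Lambda:f(x)=0\}$.
While some $x$ has $\rho_s(\Lambda_x)<\rho_s(\Lambda)/L$, add it to the
queries. Initially $\rho_s(\Lambda)\le(1+2s)^N$, and always
$\rho_s(\Lambda)\ge1$. So the number of queries chosen is at most
$$\frac{N\log(1+2s)}{\log L}=O\left(\frac{N\log(wn)}{\log N}\right).$$

Consider the final lattice $\Lambda$. For $x\in\{0,1\}^n$ and $u\in\Z$,
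the set $\Lambda_{x,u}=\{f\in\Lambda:f(x)=u\}$ is empty or a coset of
$\Lambda_x$. Put $p_{x,u}=\rho_s(\Lambda_{x,u})/\rho_s(\Lambda_x)$. Since
the process has stopped, $\sum_up_{x,u}\le L$. So the list
$L_x=\{u:p_{x,u}\ge1/2\}$ has at most $2L$ elements. By
Lemma~\ref{gauss} and $L\le2^n$,
$$\sum_{u\notin L_x}\rho_t(\Lambda_{x,u})
\le\rho_t(\Lambda_x)\sum_{u\notin L_x}p_{x,u}^M
\le2^{1-M}L\rho_t(\Lambda)\le2^{-n-1}\rho_t(\Lambda).$$
Let $\cF$ be the set of $f\in\Lambda$ with $f(x)\in L_x$ for all $x$.
Summing the last inequality over $x$ shows that
$\rho_t(\Lambda)\le2\rho_t(\cF)\le2|\cF|$. By Lemma~\ref{list},
$\ln|\cF|=O(N^{1-c/2})$.

It remains to test $\cD=\Lambda\cap[-w,w]^N$. Each member contributes at
least $e^{-w^2N/t^2}$ to $\rho_t(\Lambda)$, so
$$\ln|\cD|\le N/n^{2A}+O(N^{1-c/2}).$$
By Lemma~\ref{clean}, (\ref{bigN}) and $2^d\le\sqrt{2N}$, the family $\cD$
has a zero test set of size $O(N/n)=O(N/\log N)$. Together with the
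greedy queries, it determines the hypergraph.
\end{proof}

\subsection{The Leading Constant}
\begin{proof}[Proof of Theorem \ref{sharp}]
Regard the $N$ possible edges as coins. Every query weighs a subset of
them, so the lower bound is that of Erd\H{o}s and R\'enyi \cite{ER}.

For the upper bound we use Lindstr\"om's simulation of large integer
entries by zeros and ones \cite{L}; see also \cite{B}. Used on one vertex
of an edge, it saves a factor $\frac12\log n$. To gain a further factor
$d$, we use it on all $d$ vertices, with integer matrices whose savings
telescope. Put
$$g=\lceil d^3\log^2n\rceil,\quad \ell=\lfloor\log(n/g^3)\rfloor,\quad
h=\lfloor\ell/2-\sqrt{\ell\ln g}\rfloor,\quad U=2^h.$$
Since $g=n^{o(1)}$, we have $h=(1/2-o(1))\log n$.

\medskip
\noindent\textbf{Step 1: Integer matrices.}
Let $D_1$ be the single row $(1,2,\ldots,2^{h-2})$. For $2\le j\le d$, let
$D_j$ be the $(j-1)\times j$ matrix given by $(D_jv)_i=v_i+Uv_{i+1}$. If
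$D_j$ has $a_j$ rows and $b_j$ columns, then
\begin{equation}\label{tele}
\prod_{j=1}^d\frac{a_j}{b_j}
=\frac1{h-1}\cdot\frac12\cdot\frac23\cdots\frac{d-1}d=\frac1{d(h-1)}.
\end{equation}
We claim that $D_1\otimes\cdots\otimes D_d$ maps no nonzero array with
entries in $\{0,\pm1\}$ to zero. Apply the factors in order. After $D_1$
the array is nonzero and its entries have absolute value below $U/2$.
Just before $D_j$ is applied they have absolute value below
$(U/2)(U+1)^{j-2}\le U^{j-1}$, because $d=o(U)$. A nonzero integer vector
$v$ in the kernel of $D_j$ has $|v_1|\ge U^{j-1}$. So the array stays
nonzero.

\medskip
\noindent\textbf{Step 2: The queries.}
Let $\cT=\{T\subseteq[\ell]:|T|>h\}$. By Hoeffding's inequality,
$|\cT|\ge(1-g^{-2})2^\ell$. For $T\in\cT$ and an integer $0\le z\le U$,
choose $z$ points of $\{0,1\}^T$ that have an even number of zeros. For
$y\in\{0,1\}^\ell$, let $\chi_{T,z}(y)$ be $1$ if $y|_T$ is one of these
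points and $0$ otherwise. This function depends only on the variables in
$T$, and its coefficient of $y^T$ is $z$.

Split the vertices into $g$ groups whose sizes differ by at most one.
Call a set {\it transversal} if it consists of $d$ vertices from $d$
different groups. First query all non-transversal sets of size at most
$d$. There are $O(Nd^2/g)=o(N/\log N)$ of them.

Next take any $d$ groups, in increasing order. Cut the $j$th of them into
parts of size $b_j|\cT|$, the last part possibly smaller. Label the
vertices of each part by distinct pairs $(k,T)\in[b_j]\times\cT$. A pair
$(i,y)\in[a_j]\times\{0,1\}^\ell$ {\it selects} the vertices $(k,T)$ of
the part for which $\chi_{T,D_j(i,k)}(y)=1$. For every choice of one part
in each of the $d$ groups, and of one pair $(i_j,y_j)$ for each part,
query the union of the selected vertices.

Since $b_j|\cT|\le n/g^2$, the $j$th group has at most
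$(1+O(1/g))n/(gb_j2^\ell)$ parts. By (\ref{tele}), the number of these
queries is at most
$$\binom gd\prod_{j=1}^d\frac{(1+O(1/g))\,na_j}{gb_j}
\le(1+o(1))\frac{n^d/d!}{d(h-1)}=(2+o(1))\frac N{\log N}.$$

\medskip
\noindent\textbf{Step 3: Correctness.}
Let $f$ have coefficients in $\{0,\pm1\}$ and vanish on all the queries.
The non-transversal sets of size at most $d$ are closed under taking
subsets, so their coefficients are zero. Suppose that some transversal set
has a nonzero coefficient, and consider the $d$ parts that contain its
vertices. For $T_1,\ldots,T_d\in\cT$, let $V_{T_1,\ldots,T_d}$ be the array
whose entry $(k_1,\ldots,k_d)$ is the coefficient of the edge labeled
$(k_1,T_1),\ldots,(k_d,T_d)$. The entry is zero if one of the labels is
unused.

For fixed $i_1,\ldots,i_d$, the answers to the queries say that
$$\sum_{T_1,\ldots,T_d}\ \sum_{k_1,\ldots,k_d}
V_{T_1,\ldots,T_d}(k_1,\ldots,k_d)\prod_{j=1}^d
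\chi_{T_j,D_j(i_j,k_j)}(y_j)=0$$
for all $y_1,\ldots,y_d$. Choose $(T_1,\ldots,T_d)$ maximal, under
inclusion in each coordinate, subject to $V_{T_1,\ldots,T_d}\ne0$. The
coefficient of $y_1^{T_1}\cdots y_d^{T_d}$ on the left is entry
$(i_1,\ldots,i_d)$ of $(D_1\otimes\cdots\otimes D_d)V_{T_1,\ldots,T_d}$.
All these entries are therefore zero, contrary to Step~1. Hence $f=0$.
\end{proof}

\end{document}
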